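# Faster Exact and Approximation Algorithms for k-Center Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the $k$-center problem for $n$ points in $\mathbb{R}^d$, under the $L_\infty$ or $L_2$ metric, can be solved in $(2n/k)^{O(k^{1-1/d})}$ time and polynomial space. The best previous bound, due to Agarwal and Procopiuc, is $n^{O(k^{1-1/d})}$. In our bound $d$ may be taken to be the intrinsic dimension of the input, and for the discrete problem the bound holds in every metric of doubling dimension $d$. It yields a $(1+\epsilon)$-approximation algorithm in $\mathbb{R}^d$ with running time $O(n\log k)+(2/\epsilon)^{O(k^{1-1/d})}$. We then extend the exact algorithm to the $L$-capacitated problem for every $L$. Its running time is always at most $2^{O(n^{1-1/d})}$ for $d\ge3$, and $2^{O(\sqrt n\log 2L)}$ in the plane. Finally, we show that an $n^{O(k^{1-\gamma})}$ algorithm for all capacities, with $\gamma>0$, would refute the Satisfiability Hypothesis, even in the Euclidean plane.

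## 1 Introduction

Many tasks in facility location, data summarization, and pattern recognition call for dividing a point set into a few groups of small radius. The problem is NP-hard already in the plane, but in low dimension it can be solved much faster than by exhaustive search. In this paper we improve the running time for this problem, and we widen the class of metrics and capacity constraints for which such running times are possible.

**Problem statement and our model.** Let $S$ be a set of $n$ points in a space with metric $\rho$, and let $1\le k\le n$. We write $B(p,r)$ for the closed ball of radius $r$ around $p$. The *size* of a subset of $S$ is the smallest radius of a ball that contains it. A *$k$-clustering* partitions $S$ into at most $k$ *clusters*, and its size is the largest size of a cluster. The *$k$-center problem* asks for a $k$-clustering of minimum size $\sigma^*$. We treat two settings together:

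- In the *continuous* problem, $S\subset\mathbb{R}^D$, the metric is $L_\infty$ or $L_2$, and balls may be centered anywhere.
- In the *discrete* problem, the metric is arbitrary and balls must be centered at points of $S$.

In the *$L$-capacitated* problem, where $n/k\le L\le n$, a cluster may have at most $L$ points. As in [1], different clusters may have the same center.

For a real number $d>1$, we say that $S$ has *dimension* $d$, with constant $\lambda$, if the following holds for all $p\in S$ and $R\ge r>0$:

$$\text{every subset of } S\cap B(p,R) \text{ with pairwise distances} >r \text{ has at most } \lambda(R/r)^d \text{ points.}\tag{1}$$

By comparing volumes, every subset of $\mathbb{R}^d$ satisfies (1) with $\lambda=3^d$. By repeated halving, every metric of doubling dimension $d$ satisfies it with $\lambda=4^d$. A subset of $\mathbb{R}^D$ may also have dimension $d<D$.

We regard $d$, $\lambda$, and $D$ as constants. Our algorithms are deterministic and run on a real RAM; Section 3 uses the floor function. Logarithms are to base 2.

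**Previous results.** Hwang et al. [15] solved the planar Euclidean problem in $n^{O(\sqrt k)}$ time. Agarwal and Procopiuc [1] obtained $n^{O(k^{1-1/d})}$ in $\mathbb{R}^d$, together with a $(1+\epsilon)$-approximation in $O(n\log k)+(k/\epsilon)^{O(k^{1-1/d})}$ time. Both bounds have remained the best known in fixed dimension [8]; see [5] for another approximation scheme. For the discrete Euclidean problem, a bound of $2^{O(n^{1-1/d})}$ follows from the dominating set algorithm of de Berg et al. [7]. In doubling metrics, the approximation schemes of [6, 11] take time exponential in $k$, and we know of no exact algorithm whose exponent is $k^{1-\Omega(1)}$.

Chitnis and Saurabh [9] and Blank et al. [8] ruled out time $f(k)n^{o(k^{1-1/d})}$, for the discrete and the continuous Euclidean problem respectively, under the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026. They solve 3-SAT with $m$ clauses in $2^{O(m/\sqrt{\log m})}$ time (see [16, Theorem 2.2]). The reductions of [8, 9] remain valid, and show that a smaller exponent for $k$-center would give one for constraint satisfaction on grids; see the discussion in [4]. The older *Satisfiability Hypothesis* of Stearns and Hunt [21], which excludes time $2^{O(m^{1-\gamma})}$ for every $\gamma>0$, is not contradicted by the new algorithms [18].

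For the capacitated problem, Agarwal and Procopiuc [1] obtained $n^{O(k^{1-1/d})}$ time when $L=O(1)$ or $L=\Omega(n/k^{1-1/d})$. They showed that their packing argument fails for general $L$, and left the intermediate capacities open.

**Our results.** Our main result (Section 2) is an exact $k$-center algorithm that uses polynomial space and runs in time

$$(2n/k)^{O(k^{1-1/d})}.$$

This strengthens the bound of [1] in two ways. First, the base is $2n/k$ instead of $n$. The time is therefore $n^{o(k^{1-1/d})}$ whenever $k=n^{1-o(1)}$, and it is never more than $2^{O(n^{1-1/d})}$. Second, $d$ is the dimension in the sense of (1). The exponent of $k$ thus drops for inputs of low intrinsic dimension, and the discrete algorithm needs no coordinates at all. For full-dimensional inputs with $k\le n^{1-\Omega(1)}$, our bound is of the same order as that of [1]; the reductions of [8, 9] are an obstacle in that range.

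In Section 3 we deduce a $(1+\epsilon)$-approximation algorithm in which $k$ no longer appears in the base. For fixed $\epsilon$, it runs in $O(n\log k)+2^{O(k^{1-1/d})}$ time in $\mathbb{R}^d$.

In Section 4 we extend the main result to every capacity $L$, with running time

$$(2n/k)^{O(k^{1-1/d})}\cdot(2L)^{O(\Lambda)},\qquad \Lambda=(n/L)^{1-1/d}\min\{L,\,n/L\}^{1/d}.$$

This contains the uncapacitated bound ($L=n$) and both capacitated cases of [1]. We also prove that the second factor cannot be dropped unless the Satisfiability Hypothesis fails.

Several of our tools are adapted from earlier work. The separator is found by the smallest-heavy-ball argument of [13, 14, 20], which belongs to the line of work begun in [17]. Separators for Euclidean sets of low fractal dimension appear in [19]. Charging a group of points the logarithm of its number of states is the idea of de Berg et al. [7], whose framework is the closest to Section 2. Bounding such charges by Hölder's inequality is also done in [3]. The exchange argument in Section 4 sharpens Lemma 4.4 of [1], and our reduction builds on the configuration in Lemma A.1 of [1].

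## 2 The Exact Algorithm

The size of a cluster is a distance between two input points in the discrete problem, and half of such a distance under $L_\infty$. Under $L_2$ it is the radius of the smallest ball enclosing some $D+1$ or fewer input points. Hence $\sigma^*$ belongs to a list of $n^{O(1)}$ numbers, with or without capacities. We search this list, so it is enough to find a $k$-clustering of size at most a given $\sigma$ or report that none exists. The case $\sigma=0$ is trivial, and we scale distances so that $\sigma=1$.

Call a subset of $S$ *small* if its size is at most 1. Subsets of small sets are small, and small sets have diameter at most 2.

### 2.1 Cells and Separators

**Definition 2.1** Let $V\subseteq S$ be a maximal set with pairwise distances greater than 1. Assign each point of $S$ to a point of $V$ within distance 1. The *cell* $P_v$ is the set of points assigned to $v$; note that $v\in P_v$. Put

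$$N(v)=V\cap B(v,4),\qquad S_v=\bigcup_{u\in N(v)}P_u,\qquad n_v=|S_v|,\qquad \Delta=\lfloor\lambda4^d\rfloor .$$

**Lemma 2.2** *(i) Every cell is small, $|N(v)|\le\Delta$, and $\sum_v n_v\le\Delta n$.*

*(ii) If a small set meets $P_u$ and $P_v$, then $u\in N(v)$. In particular, it lies in $S_v$.*

*(iii) If $k$ small sets cover $S$, then $|V|\le\Delta k$.*

*(iv) For a constant $b\ge1$, we can compute in polynomial time a family $\mathcal R_v$ of at most $n_v^b$ small subsets of $S_v$, such that every small set meeting $P_v$ lies in a member of $\mathcal R_v$.*

**Proof:** (i) We have $P_v\subseteq B(v,1)$, and (1) bounds $|N(v)|$. The relation $u\in N(v)$ is symmetric, so each cell is counted at most $\Delta$ times in the sum.

(ii) The triangle inequality gives $\rho(u,v)\le1+2+1$.

(iii) A small set lies within distance 2 of any of its points. By (1), it contains at most $\Delta$ points of $V$.

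(iv) We intersect $S_v$ with suitable unit balls. Let $X$ be a small set meeting $P_v$, so that $X\subseteq S_v$.

In the discrete problem, the center of a unit ball containing $X$ is within distance 2 of $v$. It therefore lies in a cell $P_u$ with $\rho(u,v)\le3$. So it suffices to take all centers in $S_v$.

Under $L_\infty$, the set $X$ lies in the cube of side 2 whose lowest corner is the coordinatewise minimum of $X$. There are at most $n_v^D$ such corners.

Under $L_2$, we use the center of the smallest ball enclosing $X$, which is determined by at most $D+1$ points of $S_v$. □

If $|V|>\Delta k$ we answer "no", so assume from now on that $|V|\le\Delta k$.

Let $q=d/(d-1)$. Given weights $w_v\ge1$ and a set $X\subseteq V$, put

$$w(X)=\sum_{v\in X}w_v,\qquad \mu(X)=\sum_{v\in X}w_v^q,\qquad \|w\|_q=\mu(V)^{1/q}.$$

By Hölder's inequality, $w(X)\le|X|^{1/d}\mu(X)^{1/q}$. Together with (1), this gives

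$$w(X)\le\lambda^{1/d}R\,\mu(X)^{1/q}\qquad\text{whenever } X\subseteq V\cap B(p,R),\ p\in S,\ R\ge1.\tag{2}$$

**Lemma 2.3** *Let $\beta=1/(2\Delta)$ and $c_0=32\lambda^{1/d}$. Every nonempty $U\subseteq V$ can be split in polynomial time into disjoint, possibly empty, sets $U_1,Z,U_2$ such that*

*(i) every point of $U_1$ is at distance more than 8 from every point of $U_2$;*

*(ii) $\mu(U_1),\mu(U_2)\le(1-\beta)\mu(U)$;*

*(iii) $w(Z)\le c_0\,\mu(U)^{1/q}$.*

**Proof:** Choose $p\in U$ and $r\ge0$ with $\mu(U\cap B(p,r))\ge\beta\mu(U)$ and with $r$ as small as possible. Only distances between points of $U$, including 0, need to be tried.

If $r<8$, take $Z=U\cap B(p,r)$, $U_1=\emptyset$, and $U_2=U\setminus Z$. Then (i) and (ii) are clear, and (iii) follows from (2) with $R=8$.

Now let $r\ge8$. Take a maximal subset of $U\cap B(p,2r)$ with pairwise distances greater than $r/2$. It has at most $\Delta$ points by (1), and the balls of radius $r/2$ around them cover $U\cap B(p,2r)$. By the minimality of $r$, the part of $U$ in each such ball has measure less than $\beta\mu(U)$. Hence

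$$\mu(U\cap B(p,2r))\le\mu(U)/2 .$$

Consider the rings

$$Z_i=\{v\in U: r+8(i-1)<\rho(p,v)\le r+8i\},\qquad 1\le i\le\lfloor r/8\rfloor .$$

They are disjoint, they lie in $B(p,2r)$, and there are at least $r/16$ of them. By (2), their total weight is at most $2r\lambda^{1/d}\mu(U)^{1/q}$. So the lightest ring $Z$ satisfies (iii). To find it we inspect at most $|U|+1$ rings, since among that many one is empty.

Let $U_1$ and $U_2$ be the points of $U$ inside and outside this ring. The triangle inequality gives (i). Since $U_1\subseteq B(p,2r)$ and $U_2$ avoids $B(p,r)$, we get (ii). □

We apply the lemma to optimization problems of the following form.

**Definition 2.4** A *local program* has, for each $v\in V$, a variable $x_v$ ranging over a nonempty set of at most $2^{w_v}$ *states*, where $w_v\ge1$. For each $u\in V$ it has a *cost* $\phi_u(x)\in\mathbb N\cup\{\infty\}$ that depends only on the variables $x_v$ with $v\in N(u)$. The states can be listed with polynomial delay and space, and the costs can be evaluated in polynomial time. The *value* of the program is $\min_x\sum_u\phi_u(x)$.

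**Lemma 2.5** *An optimal solution of a local program can be found in $n^{O(1)}2^{O(\|w\|_q)}$ time and polynomial space.*

**Proof:** Say that $\phi_u$ *touches* a set $U\subseteq V$ if $N(u)\cap U\ne\emptyset$. We describe a recursive procedure that minimizes, over the variables in $U$, the sum of the costs touching $U$. When it is called, all other variables of these costs have already been fixed. The first call has $U=V$, and a call with $U=\emptyset$ returns 0.

For nonempty $U$, compute $U_1,Z,U_2$ by Lemma 2.3. Each $N(u)$ has diameter at most 8, so no cost touches both $U_1$ and $U_2$. For each assignment to the variables of $Z$, we may therefore solve $U_1$ and $U_2$ independently. We add the two results and the costs that touch $Z$ but neither $U_1$ nor $U_2$, and we keep the best assignment found.

The recursion has depth at most $|V|$, so the space is polynomial. The time is $n^{O(1)}$ times the number of calls. Let $T(y)$ be the largest number of calls made when $\mu(U)\le y$. Then $T(y)=1$ for $y<1$, and for $y\ge1$,

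$$T(y)\le1+2\cdot2^{c_0y^{1/q}}\,T((1-\beta)y)\le2^{(c_0+2)y^{1/q}}\,T((1-\beta)y).$$

Hence $\log T(y)\le(c_0+2)y^{1/q}\sum_{i\ge0}(1-\beta)^{i/q}=O(y^{1/q})$. □

### 2.2 The Decision Procedure

We use the following local program. A state $x_v$ is a list of at most $\Delta$ members of $\mathcal R_v$. The cost $\phi_u(x)$ is the length of $x_u$ if the sets in the lists $x_v$, $v\in N(u)$, together cover $P_u$. Otherwise it is $\infty$.

**Lemma 2.6** *The value of this program is the minimum number $k^*$ of small sets that cover $S$.*

**Proof:** In a solution of finite cost, the listed sets are small, they cover every cell, and their number equals the cost. So the value is at least $k^*$.

Conversely, take a cover by $k^*$ small sets. Give each set a *home* $v\in V$ whose cell it meets. The sets with home $v$ lie in $S_v$, which is a union of at most $\Delta$ cells. There are at most $\Delta$ such sets, since otherwise replacing them by these cells would give a smaller cover.

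Enlarge each set with home $v$ to a member of $\mathcal R_v$, and let $x_v$ list the results. By Lemma 2.2(ii), every original set meeting $P_u$ has its home in $N(u)$. So all costs are finite, and they sum to $k^*$. □

The variable $x_v$ has at most $(n_v^b+1)^\Delta$ states, so we may take $w_v=b\Delta\log(2n_v)$. The next estimate, proved in the appendix, is where the base $n/k$ arises.

**Lemma 2.7** $\ \big(\sum_{v\in V}\log^q(2n_v)\big)^{1/q}=O\big(k^{1-1/d}\log(2n/k)\big)$.

We solve the program by Lemma 2.5 and answer "yes" if its value is at most $k$. Assigning each point to one listed set that contains it gives the clustering. Since

$$(2n/k)^{k^{1-1/d}}\ge(n/k)\,2^{k^{1-1/d}}=\Omega(n),$$

factors polynomial in $n$ are absorbed in the exponent. This proves our main result.

**Theorem 2.8** *For a set of $n$ points of dimension $d>1$, the continuous and the discrete $k$-center problem can be solved in $(2n/k)^{O(k^{1-1/d})}$ time and polynomial space. In particular, this holds in $\mathbb{R}^d$ under $L_\infty$ and $L_2$, and for the discrete problem in every metric of doubling dimension $d$.*

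**Remark 2.9** With $y=n/k\ge1$, we have $k^{1-1/d}\log(2n/k)=n^{1-1/d}\cdot y^{-(1-1/d)}\log(2y)=O(n^{1-1/d})$. So the running time is $2^{O(n^{1-1/d})}$ for every $k$.

## 3 The Approximation Algorithm

Let $0<\epsilon<1$. As in [1], we run the exact algorithm on $O(k/\epsilon^d)$ representative points. The ratio of this number to $k$ does not depend on $k$, so Theorem 2.8 removes $k$ from the base.

First compute a $k$-clustering with centers in $S$ and radius $\sigma_0$, where $\sigma^*\le\sigma_0\le2\sigma^*$. This takes $O(nk)$ time in any metric [12], and $O(n\log k)$ time in $\mathbb{R}^d$ [10]. We may assume $\sigma_0>0$, and we put $\eta=\epsilon\sigma_0/4$.

Next compute a set $P\subseteq S$ of $O(k/\epsilon^d)$ points and a map $\pi:S\to P$ with $\rho(p,\pi(p))\le\eta$ for all $p$.

- In $\mathbb{R}^d$, cover each of the $k$ clusters by an array of $O(\epsilon^{-d})$ grid cubes of side $\eta/d$, and keep one point from each occupied cube. This takes $O(n+k/\epsilon^d)$ time.
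- In a general metric, greedily choose a maximal set with pairwise distances greater than $\eta$. By (1), each cluster contributes at most $\lambda(4/\epsilon)^d$ points. This takes $O(nk/\epsilon^d)$ time.

Finally, compute an optimal $k$-clustering of $P$. This is trivial if $|P|\le k$. Otherwise Theorem 2.8 applies, because $P$ inherits (1). Place each $p\in S$ in the cluster of $\pi(p)$.

**Lemma 3.1** *The resulting clustering of $S$ has size at most $(1+\epsilon)\sigma^*$.*

**Proof:** The optimal balls for $S$ cover $P$. In the discrete problem, we move their centers into $P$ by $\pi$ and increase the radius by $\eta$. In either setting, then, the optimum for $P$ is at most $\sigma^*+\eta$. Passing from $P$ back to $S$ adds at most $\eta$ more, and $2\eta\le\epsilon\sigma^*$. □

**Theorem 3.2** *A $k$-clustering of size at most $(1+\epsilon)\sigma^*$ can be computed in $O(n\log k)+(2/\epsilon)^{O(k^{1-1/d})}$ time in $\mathbb{R}^d$, under $L_\infty$ or $L_2$. For the discrete problem in any metric of dimension $d$, the time is $O(nk/\epsilon^d)+(2/\epsilon)^{O(k^{1-1/d})}$.*

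## 4 The Capacitated k-Center Problem

We keep the notation of Section 2, and again reject if $|V|>\Delta k$. A partition of $S$ is *valid* if its clusters are small and have at most $L$ points each. We must decide whether some valid partition has at most $k$ clusters.

Two difficulties arise. Many clusters may now meet one cell, and a ball no longer determines which points belong to its cluster. We handle the first by a zero-sum argument. We handle the second by recording only how many points a cluster takes from each cell.

### 4.1 An Algorithm for All Capacities

Call a cluster *pure* if it lies in one cell, and *mixed* otherwise. The *home* of a mixed cluster is the first $v$, in a fixed order on $V$, whose cell it meets. We use the following theorem of Alon and Dubiner [2].

**Lemma 4.1 ([2])** *For every $r\ge1$ there is an integer $c(r)\ge1$ with the following property. For every $L\ge1$, every sequence of at least $c(r)L$ vectors in $\mathbb Z^r$ has a subsequence of exactly $L$ vectors whose sum is divisible by $L$ in each coordinate.*

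**Lemma 4.2** *Some valid partition with the minimum number of clusters has, for every $v\in V$, at most*

$$m_v=\min\{c(\Delta)L,\ \lfloor n_v/L\rfloor+\Delta\}$$

*mixed clusters with home $v$.*

**Proof:** Among the valid partitions with the fewest clusters, choose one with the fewest mixed clusters. Let $\mathcal M$ be its set of mixed clusters with home $v$. Their union lies in $S_v$, so it can be divided into at most

$$\sum_{u\in N(v)}\lceil|P_u|/L\rceil\le n_v/L+\Delta$$

pure clusters of at most $L$ points. By minimality, $|\mathcal M|\le\lfloor n_v/L\rfloor+\Delta$.

Suppose that $|\mathcal M|>c(\Delta)L$. Associate with $C\in\mathcal M$ the vector $(|C\cap P_u|)_{u\in N(v)}$, padded with zeros to length $\Delta$. By Lemma 4.1, there are $L$ clusters in $\mathcal M$ whose union has exactly $z_uL$ points in $P_u$, with $z_u$ an integer, for every $u\in N(v)$. The union has at most $L^2$ points, so $\sum_uz_u\le L$.

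Regroup these points into $z_u$ pure clusters of $L$ points in each cell $P_u$. The partition stays valid, the number of clusters does not increase, and the number of mixed clusters decreases. This is a contradiction. □

A *descriptor* at $v$ is a pair $(X,a)$, where $X\in\mathcal R_v$ and $a=(a_u)_{u\in N(v)}$ is an integer vector with $0\le a_u\le|P_u|$ and $\sum_ua_u\le L$. In the new local program, a state $x_v$ is a list of at most $m_v$ descriptors at $v$. Repetitions are allowed.

To evaluate $\phi_u(x)$, collect all entries $(X,a)$ of the lists $x_v$, $v\in N(u)$. Test whether each entry can be given $a_u$ points of $X\cap P_u$, with no point used twice. This is a bipartite matching problem. If the test fails, put $\phi_u(x)=\infty$. Otherwise put

$$\phi_u(x)=|x_u|+\Big\lceil\frac{|P_u|-\sum a_u}{L}\Big\rceil,$$

where the sum runs over the collected entries and $|x_u|$ is the length of $x_u$.

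**Lemma 4.3** *The value of this program is the minimum number of clusters in a valid partition. An optimal solution yields such a partition in polynomial time.*

**Proof:** Given a solution of finite cost, fix a successful matching in each cell. An entry $(X,a)$ receives at most $L$ points over all cells, and they all lie in the small set $X$. We make them a cluster, unless there are none. These clusters are disjoint because the cells are disjoint. The unmatched points of $P_u$ can be divided into $\lceil(|P_u|-\sum a_u)/L\rceil$ pure clusters. We obtain a valid partition with at most $\sum_u\phi_u(x)$ clusters.

Conversely, take the partition of Lemma 4.2. For each mixed cluster $C$ with home $v$, add to $x_v$ a descriptor $(X,a)$ with $C\subseteq X$ and $a_u=|C\cap P_u|$. The sets $C\cap P_u$ show that every matching test succeeds. By Lemma 2.2(ii), every mixed cluster meeting $P_u$ is among the entries collected at $u$. So the rounded term in $\phi_u$ is at most the number of pure clusters in $P_u$, and the total cost is at most the number of clusters. □

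There are at most $n_v^b(n_v+1)^\Delta$ descriptors at $v$, so we may take $w_v=(b+\Delta+1)\,m_v\log(2n_v)$. The following bound is proved in the appendix.

**Lemma 4.4** *With $\Lambda=(n/L)^{1-1/d}\min\{L,n/L\}^{1/d}$, these weights satisfy*

$$\|w\|_q=O\big(k^{1-1/d}\log(2n/k)+\Lambda\log(2L)\big).$$

Lemmas 2.5, 4.3, and 4.4 give the following.

**Theorem 4.5** *For $n$ points of dimension $d>1$ and every capacity $L$, the continuous and the discrete $L$-capacitated $k$-center problem can be solved in polynomial space and time*

$$(2n/k)^{O(k^{1-1/d})}\cdot(2L)^{O(\Lambda)} .$$

**Corollary 4.6** *The running time in Theorem 4.5 is at most*

*(i) $2^{O(n^{1-1/d})}$ if $d>2$, and $2^{O(\sqrt n\log 2L)}$ if $d=2$, for all $k$ and $L$;*

*(ii) $2^{O(k^{1-1/d})}$ if $L=O(1)$;*

*(iii) $n^{O(k^{1-1/d})}$ if $L=\Omega(n/k^{1-1/d})$, and also if $d>2$ and $L\ge(n/k)^{(d-1)/(d-2)}$.*

**Proof:** We have $\Lambda\le n^{1-1/d}L^{2/d-1}$ and $\Lambda\le n/L$. Part (i) follows from the first inequality and Remark 2.9, since $L^{2/d-1}\log(2L)$ is bounded when $d>2$. Part (ii) follows from $n\le kL$. In each case of (iii), one of the two inequalities gives $\Lambda=O(k^{1-1/d})$. □

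### 4.2 Hardness for Intermediate Capacities

When $L\ge k$ and $n$ is close to $kL$, we have $\Lambda=\Theta(k)$. The next lemma shows that such instances can encode a formula with $\Theta(k)$ clauses, even in the plane. Its proof is in the appendix.

**Lemma 4.7** *Let $\Phi$ be a CNF formula with $m$ clauses, each consisting of three literals on distinct variables, and let $L\ge7m$ be an integer. In time polynomial in $m$ and $L$ we can construct an integer $k$ with $m<k\le4m$, a set of $n=kL-2$ points in $\mathbb Q^2$, and a rational $\sigma$, with the following property. The points have an $L$-capacitated Euclidean $k$-clustering of size at most $\sigma$ if and only if $\Phi$ is satisfiable.*

Every 3-CNF formula can be put in this form with a constant-factor increase in the number of clauses. Taking $L=7m$ gives $n=O(m^2)$, and we conclude the following.

**Theorem 4.8** *Let $0<\gamma<1$. Suppose that the continuous capacitated $k$-center problem in the Euclidean plane can be solved, for all $L$, in time $n^{O(k^{1-\gamma})}$ times a polynomial in the bit length of the input. Then 3-SAT with $m$ clauses can be solved in $2^{O(m^{1-\gamma}\log m)}$ time, and the Satisfiability Hypothesis is false.*

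Under that hypothesis, therefore, the $n^{O(\sqrt k)}$ bound of [1] does not extend to all capacities, and $\Lambda$ cannot be replaced by $\Lambda^{1-\gamma}$ in Theorem 4.5. We do not know whether $\Lambda$ is the right exponent when $L$ is much smaller than $\sqrt n$, or whether Theorem 4.8 also holds under $L_\infty$.

## References

[1] P. K. Agarwal and C. M. Procopiuc, Exact and approximation algorithms for clustering, *Algorithmica*, 33 (2002), 201–226. Lemma numbers refer to the manuscript of July 8, 1997.

[2] N. Alon and M. Dubiner, A lattice point problem and additive number theory, *Combinatorica*, 15 (1995), 301–309.

[3] T. Bai, J. W. Bjerde, F. V. Fomin, Y. H. More, and X. Xu, The blessing of low dimensionality for $(k,z)$-clustering, arXiv:2612.27002, 2026.

[4] T. Bai, F. V. Fomin, and X. Xu, Exact Euclidean $k$-means: Faster in the plane, hard beyond it, arXiv:2612.26377, 2026.

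[5] S. Bandyapadhyay, Z. Friggstad, and R. Mousavi, Parameterized approximation algorithms for $k$-center clustering and variants, *Proc. 36th AAAI Conf. Artificial Intelligence*, 2022.

[6] S. Banerjee, Y. Bartal, L.-A. Gottlieb, and A. Hovav, Improved fixed-parameter bounds for min-sum-radii and diameters $k$-clustering and their fair variants, arXiv:2501.17708, 2025.

[7] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden, A framework for Exponential-Time-Hypothesis-tight algorithms and lower bounds in geometric intersection graphs, *SIAM J. Comput.*, 49 (2020), 1291–1331.

[8] L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le, and G. van Wordragen, Fine-grained complexity of continuous Euclidean $k$-center, arXiv:2603.28265, 2026.

[9] R. Chitnis and N. Saurabh, Tight lower bounds for approximate & exact $k$-center in $\mathbb{R}^d$, *Proc. 38th Sympos. Comput. Geom.*, 2022.

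[10] T. Feder and D. H. Greene, Optimal algorithms for approximate clustering, *Proc. 20th ACM Sympos. Theory Comput.*, 1988, pp. 434–444.

[11] A. E. Feldmann and D. Marx, The parameterized hardness of the $k$-center problem in transportation networks, arXiv:1802.08563, 2018.

[12] T. Gonzalez, Clustering to minimize the maximum intercluster distance, *Theoret. Comput. Sci.*, 38 (1985), 293–306.

[13] S. Har-Peled, A simple proof of the existence of a planar separator, arXiv:1105.0103, 2011.

[14] S. Har-Peled and M. Mendel, Fast construction of nets in low-dimensional metrics and their applications, *SIAM J. Comput.*, 35 (2006), 1148–1184.

[15] R. Z. Hwang, R. C. T. Lee, and R. C. Chang, The slab dividing approach to solve the Euclidean $p$-center problem, *Algorithmica*, 9 (1993), 1–22.

[16] T. Koana, S. Kumabe, and J. Nederlof, Subexponential-time algorithms for $k$-set cover and Hamiltonicity via containers, arXiv:2612.05927, 2026.

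[17] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, Separators for sphere-packings and nearest neighbor graphs, *J. ACM*, 44 (1997), 1–29.

[18] H. Molter, Running-time lower bounds under FPT $\ne$ W[1], arXiv:2611.26080, 2026.

[19] A. Sidiropoulos and V. Sridhar, Algorithmic interpretations of fractal dimension, *Proc. 33rd Sympos. Comput. Geom.*, 2017.

[20] W. D. Smith and N. C. Wormald, Geometric separator theorems and applications, *Proc. 39th IEEE Sympos. Found. Comput. Sci.*, 1998, pp. 232–243.

[21] R. E. Stearns and H. B. Hunt III, Power indices and easier hard problems, *Math. Systems Theory*, 23 (1990), 209–225.

## A Appendix: Proofs of Lemmata

**Proof of Lemma 2.7.** Put $y_v=kn_v/n$. Then $2n_v\le(2n/k)(1+y_v)$, and $\sum_vy_v\le\Delta k$ by Lemma 2.2(i). Since $q>1$, we have $\log^q(1+y)=O(y)$ for all $y\ge0$. Using $|V|\le\Delta k$ and $\log(2n/k)\ge1$, we get

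$$\sum_v\log^q(2n_v)\le2^q\Big(|V|\log^q(2n/k)+\sum_v\log^q(1+y_v)\Big)=O\big(k\log^q(2n/k)\big).$$

Take $q$-th roots and recall that $1/q=1-1/d$. □

**Proof of Lemma 4.4.** Let $t_v=\min\{L,n_v/L\}$ and $M=\min\{L,n/L\}$. Then $m_v=O(1+t_v)$. By Lemma 2.7 and the triangle inequality for $\|\cdot\|_q$, it suffices to bound the norm of the vector $(t_v\log(2n_v))_{v\in V}$. We claim that

$$\big(t_v\log(2n_v)\big)^q=O\Big(M^{q-1}\,\frac{n_v}{L}\,\log^q(2L)\Big).$$

If $n_v\le L^2$, then $t_v=n_v/L\le M$ and $\log(2n_v)\le2\log(2L)$, which proves the claim.

Otherwise $t_v=L=M$. With $y=n_v/L^2>1$, we have

$$\log^q(2n_v)\le\big(2\log(2L)+\log y\big)^q=O\big(y\log^q(2L)\big).$$

The claim follows because $L^qy=M^{q-1}n_v/L$.

Summing over $v$ gives $O(M^{q-1}(n/L)\log^q(2L))$. Since $(q-1)/q=1/d$, the $q$-th root of this is $O(\Lambda\log(2L))$. □

**Proof of Lemma 4.7.** Let $\Phi$ have clauses $C_1,\dots,C_m$ and variables numbered $1,\dots,\nu$, each of which occurs. Then $\nu\le3m$. Put $k=m+\nu$. We first construct a multiset of points for the threshold $\sigma=1$, and separate coincident points at the end.

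*Parameters.* Define the small angle $\alpha$ by $\tan(\alpha/2)=1/(100\nu)$. Then $\sin\alpha$ and $\cos\alpha$ are rational, and $(4\nu+1)\alpha\le1/10$. Put

$$h=\sin\alpha,\qquad H=2-h^2/3,\qquad \delta=\frac{h^2}{32m},\qquad e(\theta)=(\sin\theta,\cos\theta).$$

For $0\le j\le m$, let $o_{ij}$ be the number of clauses with index greater than $j$ that contain variable $i$. Note that $\sum_io_{ij}=3(m-j)$.

*Clauses.* Let $\kappa_m=2$, and $\kappa_j=3$ for $j<m$. For clause $j$, place $L-1-\kappa_j$ copies of $p_j=(-1,j\delta)$ and one copy of $p'_j=(1,j\delta)$. Let $B_j$ be the unit disk centered at $(0,j\delta)$. It is the only unit disk containing both $p_j$ and $p'_j$.

*Variables.* For variable $i$, place $L-o_{i0}$ copies of $s_i=(H+\cos\alpha)\,e(4i\alpha)$. Give its two literals the *base points* $e((4i-1)\alpha)$ and $e((4i+1)\alpha)$. For such a literal $\ell$, with base point $z_\ell$, define

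$$g_\ell(j)=o_{ij}+[\ell\in C_j]\quad(1\le j\le m),\qquad g_\ell(m+1)=0,$$

where the bracket is 1 if $\ell\in C_j$ and 0 otherwise. We have $g_\ell(j)\ge o_{ij}\ge g_\ell(j+1)$.

Place $g_\ell(j)-g_\ell(j+1)$ points at $z_\ell+(0,j\delta)$, and say that they have *level* $j$. Taken over all $j$, these points form the *column* of $\ell$. The column has $g_\ell(1)\le o_{i0}$ points, all within distance $h^2/32$ of $z_\ell$, and exactly $g_\ell(j)$ of them have level at least $j$.

Call the $k$ locations $p_j$ and $s_i$ *anchors*. Their multiplicities fall short of $L$ by a total of $(4m-1)+3m=7m-1<L$. There are $m$ points $p'_j$, and the columns have $2\cdot3(m-1)+3=6m-3$ points. Hence $n=kL-2$. All coordinates are rational and have polynomial bit length.

*Geometry.* We verify four facts.

(a) *A point of level $j$ lies in $B_{j'}$ if and only if $j\le j'$.* Let $(z_1,z_2)$ be its base point, and let $s=(j-j')\delta$. Its squared distance to the center of $B_{j'}$ is $1+s(2z_2+s)$, and $2z_2+s>0$.

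(b) *The point $s_i$ together with either column of variable $i$ fits in a unit disk.* The point $s_i$ and the two base points form an isosceles triangle with height $H$ and base $2h$. Its legs have length $a$, where

$$a^2=H^2+h^2=4-h^2/3+h^4/9\le4-h^2/4 .$$

So $a/2\le1-h^2/32$, and the unit disk centered at the midpoint of a leg contains $s_i$ and the corresponding column.

(c) *No unit disk contains $s_i$ and points of both columns of variable $i$.* The triangle in (b) is acute, so its smallest enclosing disk has radius

$$\frac{H^2+h^2}{2H}=1+\frac{h^2-H(2-H)}{2H}\ge1+\frac{h^2}{12}.$$

Moving two of its vertices by at most $h^2/32$ leaves this radius above 1.

(d) *The point $s_i$ is at distance more than 2 from the columns of all other variables, and from all $p_j$ and $p'_j$.* Seen from the origin, a base point of another variable makes an angle between $3\alpha$ and $1/10$ with $s_i$. By the law of cosines, its squared distance to $s_i$ is at least

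$$a^2+2|s_i|(\cos\alpha-\cos3\alpha)=a^2+8|s_i|h^2\cos\alpha\ge4+h^2 .$$

The distance is thus at least $2+h^2/5$, and it stays above 2 after a shift of $h^2/32$. For the remaining points, note that the second coordinate of $s_i$ exceeds $2.8$, while $j\delta\le1/32$.

*Counting.* Fix a truth assignment, and let $f_j$ be the number of false literals in $C_j$. The columns of the false literals contain exactly $3(m-j)+f_j$ points of level at least $j$. Also, $\kappa_j+\dots+\kappa_m=3(m-j)+2$. Hence the assignment satisfies $\Phi$ if and only if, for every $j$,

$$\text{the false columns have at most } \kappa_j+\dots+\kappa_m \text{ points of level at least } j.\tag{3}$$

*From an assignment to a clustering.* Take a satisfying assignment. For each variable $i$, form a cluster from the copies of $s_i$ and the column of its true literal. It has at most $L$ points, and it is small by (b).

For each clause $j$, start a cluster with $p'_j$ and the copies of $p_j$. It has room for $\kappa_j$ more points. Sort the points of the false columns by decreasing level, and use them to fill the clause clusters in the order $m,m-1,\dots,1$. By (3), every point is placed, and a point of level $j$ goes to a cluster $j'\ge j$. By (a), cluster $j'$ lies in $B_{j'}$.

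*From a clustering to an assignment.* Take a valid partition with at most $k$ clusters. Any $r$ anchors carry more than $(r-1)L$ points, so their copies meet at least $r$ clusters. By Hall's theorem, there are exactly $k$ clusters, and they can be matched with the anchors so that each cluster contains a copy of its own anchor.

The only anchor within distance 2 of $p'_j$ is $p_j$. So $p'_j$ belongs to the cluster of $p_j$, and that cluster lies in $B_j$. The point $p_j$ lies in no $B_{j'}$ with $j'\ne j$, and by (d) no copy of it belongs to the cluster of any $s_i$. Thus all copies of $p_j$ are in the cluster of $p_j$. This cluster therefore holds at most $\kappa_j$ column points, and by (a) they all have level at most $j$.

By (c) and (d), each variable has a literal whose column is not met by the cluster of any of $s_1,\dots,s_\nu$. Make one such literal false. All points of the false columns then lie in clause clusters, and those of level at least $j$ lie in clusters $j,\dots,m$. So (3) holds, and $\Phi$ is satisfied.

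*Separating the points.* The optimal size is the smallest enclosing radius of at most three of the points. The squares of these radii are rationals of polynomial bit length. We can therefore compute a rational $\xi>0$, of polynomial bit length, such that none of the radii lies in $(1,1+3\xi]$.

Move each point by at most $\xi$ so that the points become distinct, keeping their coordinates rational and of polynomial bit length. The optimal size changes by at most $\xi$. It is now at most $1+\xi$ if $\Phi$ is satisfiable, and greater than $1+2\xi$ otherwise. We take $\sigma=1+\xi$. □
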